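# An entrywise stable CholeskyQR for every matrix at nearly the cost of HouseholderQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned CholeskyQR can deliver good orthogonality and a small residual for matrices whose condition number far exceeds the reciprocal of the unit roundoff. In this regime, these two measures do not show that the computed factors have any correct digits, and neither do the classical bounds for HouseholderQR. We propose ECholeskyQR, a randomized algorithm with an entrywise guarantee. For every floating-point $X\in\mathbb R^{m\times n}$ of rank $n$, it returns each entry of the factors of $\tilde X\Pi=QR$, and each entry of $R^{-1}$, with relative error at most $\epsilon$. Here $\Pi$ is a permutation and $|\tilde X-X|\le\epsilon|X|$. No assumption is made on conditioning, scaling, sparsity or pivot growth. For failure probability $p$, the algorithm takes $O(mn^2)$ floating-point operations with $O(\log(m/(\epsilon p))+\log^2n)$ bits, together with one small fixed-point solve of the same bit cost up to logarithmic factors. A variant without column pivoting has the same accuracy, and its extra cost is bounded by a polynomial in $n$ and the word length.

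## 1 Introduction

We study the thin QR decomposition $X=QR$ of $X\in\mathbb R^{m\times n}$ with $m\ge n$ and $\operatorname{rank}(X)=n$. The columns of $Q$ are orthonormal, and $R$ is upper-triangular with a positive diagonal. CholeskyQR forms $X^\top X$, takes its Cholesky factor $R$ and sets $Q=XR^{-1}$. It needs little communication, but it squares the condition number.

Much work has gone into widening its applicability. CholeskyQR2 [3] reaches $\kappa_2(X)\approx\mathbf u^{-1/2}$, where $\mathbf u$ is the unit roundoff. Shifts, LU decomposition, sketching and mixed precision move the limit towards $\mathbf u^{-1}$ [4–7]. Fan, Guan and Qiao [1] combine LU decomposition with sketching in RCLUPP and RCLUPPr. They observe that RCLUPPr keeps good orthogonality and residual on arrowhead matrices with $\kappa_2(X)$ above $10^{30}$, far outside the sufficient conditions in [1, 2].

This raises the question of what can be guaranteed about the factors themselves when $\kappa_2(X)\gg\mathbf u^{-1}$. Consider the arrowhead matrix

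$$X=\begin{pmatrix}1&1&1\\1&0&0\\1&0&0\\1&0&\beta\end{pmatrix},\qquad 0<\beta\ll\mathbf u. \tag{1.1}$$

The third column of $Q$ is $(0,-1,-1,2)^\top/\sqrt6$. Relative changes of size $\epsilon$ in the entries move it by $O(\epsilon)$, so the data determine it well. However, moving $\beta$ to the third row turns it into $(0,-1,2,-1)^\top/\sqrt6$. This change is far smaller than $\mathbf u$ times the norm of any row or column. Hence no normwise, columnwise or rowwise backward error bound guarantees a single digit of it.

In this work, we propose an entrywise stable CholeskyQR (ECholeskyQR), outlined in Algorithm 1. For every $X$, with probability at least $1-p$, its output satisfies

$$\tilde X\Pi=QR,\quad |\tilde X-X|\le\epsilon|X|,\quad |\hat Q-Q|\le\epsilon|Q|,\quad |\hat R-R|\le\epsilon|R|,\quad |\hat Y-R^{-1}|\le\epsilon|R^{-1}|. \tag{1.2}$$

Thus zeros of $X$ are preserved, and every entry of the factors is as accurate as the data permit, however small it is. For all $m\ge n$, the bit cost is within logarithmic factors of that of classical HouseholderQR (Theorem 3.10). To our knowledge, no earlier algorithm achieves (1.2) for general floating-point matrices, even in polynomial time.

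**Algorithm 1:** $[\Pi,Q,R,Y]=\mathrm{ECholeskyQR}(X)$

1. Let $I_0$ be the set of rows holding one of the $n+1$ largest entries, in modulus, of some column. If $m\le n+1$, take all rows.
2. Perturb the trailing digits of $X$ at random to get $X'$.
3. From the rows $I_0$ of $X'$, compute diagonal scalings (Lemmas 3.4 and 3.5) and a permutation $\Pi$ (Lemma 3.7).
4. Apply a second, smaller random perturbation to get $\tilde X$, and put $A=\tilde X\Pi$. Select $H\subset I_0$ with $|H|\le5n$ (Section 3.2.2). Let $L$ be the set of all other rows.
5. Form $G=A_L^\top A_L$.
6. For $k=1,\dots,n$, use Algorithm 2 to solve
$$\begin{pmatrix}-I&A_{H,k}\\A_{H,k}^\top&G(1{:}k,1{:}k)\end{pmatrix}\begin{pmatrix}v\\z\end{pmatrix}=\begin{pmatrix}0\\e_k\end{pmatrix}. \tag{1.3}$$
Set $r_{kk}=z_k^{-1/2}$, $Q(H,k)=r_{kk}v$ and $Y(1{:}k,k)=r_{kk}z$.
7. Set $Q_L=A_LY$ and $r_{kj}=q_k^\top a_j$ for $k<j$.

There are two main difficulties. First, a perturbation of $X$ acts symmetrically on (1.3), while rounding errors do not. Lemma 3.2 shows that the former nevertheless controls the latter. Second, all $n$ systems must be solved at the cost of one. We order the columns so that the scaled systems differ, up to negligible terms, by updates of total rank $O(n)$. A thresholded refinement then turns a normwise approximate inverse into an entrywise accurate solution in $O(n^2)$ operations.

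Section 2 reviews earlier results. Section 3 contains the analysis. Section 4 compares the bounds and removes the column pivoting, and Section 5 concludes.

Absolute values and inequalities of matrices are entrywise. We write $\|\cdot\|$ for the 2-norm, $\sigma_k$ for the $k$th largest singular value and $A^+$ for the pseudoinverse. The matrix $A_k$ consists of the first $k$ columns $a_1,\dots,a_k$ of $A$. For a set $H$ of rows, $A_H$ and $A_{H,k}$ are the corresponding rows of $A$ and $A_k$. The leverage of row $i$ is $(AA^+)_{ii}$. Computed quantities carry a hat.

## 2 Development of stable QR decomposition

### 2.1 CholeskyQR-type algorithms

CholeskyQR2 attains $\|\hat Q^\top\hat Q-I\|_F\le6(mn+n(n+1))\mathbf u$ when $8\kappa_2(X)\sqrt{(mn+n(n+1))\mathbf u}\le1$ [3]. The analyses of LU-CholeskyQR2, RCLUPP and RCLUPPr instead require that the product of the condition numbers of the computed LU factors be well below $\mathbf u^{-1}$ [1, 2, 5]. A rank-revealing variant in [6] removes the restriction on $\kappa_2(X)$. All these results bound the residual in norm.

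### 2.2 HouseholderQR and structured matrices

HouseholderQR has a backward error with $\|\Delta x_j\|=O(mn\mathbf u)\|x_j\|$ in each column [8, Theorem 19.4]. With column pivoting and row sorting, the backward error is also small in each row, up to a growth factor of at most $\sqrt m(1+\sqrt2)^{n-1}$ [9].

Entrywise accuracy is known for special classes, such as QR decomposition of totally nonnegative matrices [10] and inversion of diagonally dominant M-matrices [11]. Exact arithmetic is not efficient for general floating-point input, since its operands can be exponentially long in the number of exponent bits [10].

### 2.3 Techniques related to this work

Cheung and Cucker [12] bound componentwise condition numbers of sparse matrices under Gaussian perturbations. Lemma 3.1(b) follows their one-variable argument. Deliberate perturbation of the input is used for eigenproblems in [13], and scaling by an optimal matching is due to Olschowka and Neumaier [14].

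Lemma 3.3 draws on Clarkson's reorthogonalization [15], the trade between precision and dimension in exact linear algebra [16], recursive refinement [17] and random rank revelation [18]. Column-dependent precisions also appear in [22].

The greedy step in Lemma 3.7 comes from [19]. Shah and Urschel [20] prove that pivot orders with polynomial growth exist. We need an order that can be found in cubic time, and a quasi-polynomial bound suffices. Algorithm 2 is related to Skeel's analysis of iterative refinement [21] and to the decreasing thresholds in [11].

## 3 Numerical stability of ECholeskyQR

Let the exponents of the entries of $X$ have at most $w$ bits. For $0<\epsilon,p<1$, put

$$t=\lceil\log_2(16m/(\epsilon p))+(\log_2n)^2\rceil .$$

We write $a\lesssim b$ if $a\le2^{Ct}b$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Thus $m$, $1/\epsilon$, $1/p$ and $n^{O(\log n)}$ are all $\lesssim1$. Parameters of the form $2^{\pm Ct}$ are fixed in the order in which the algorithm uses them. The unit roundoff $\mathbf u=2^{-O(t)}$ is fixed last.

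Floating-point operations (flops) have relative error at most $\mathbf u$, without overflow or underflow. Bit costs refer to a random access machine with fast integer multiplication, and $\tilde O$ hides powers of $\log(n(t+w))$. We use two standard facts from [8].

- For inner dimension $N$, $|fl(BC)-BC|\le2N\mathbf u|B||C|$.
- HouseholderQR is normwise backward stable, and its computed orthogonal factor is close to the exact factor of the perturbed matrix. Both errors are at most $\mathbf u$ times a polynomial in the dimensions. In particular, if $\|B\|,\|B^{-1}\|\lesssim1$, then $B$ can be inverted with error $\lesssim\mathbf u$.

We first round $X$ to $t$ significant bits and keep its name. From now on, we use only that $X$ has a *matching*, that is, an injective map $\sigma$ from columns to rows with all $x_{\sigma(j)j}\ne0$. The rows $I_0$ also contain a matching, since a column matched outside $I_0$ can be moved to an unused row among its $n+1$ largest entries.

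Let $\Gamma=\{i2^{-6t}:1\le i\le2^{6t}\}$, and let $\alpha=2^{-O(t)}\le1$ be a power of two. An *$\alpha$-perturbation* multiplies each entry by $1+\alpha\xi$, with independent $\xi$ uniform on $\Gamma$. We often use the following observation.

$$\text{An affine function with slope }s\text{ has modulus at least }2^{-6t-1}|s|\text{ at all but at most one point of }\Gamma. \tag{3.1}$$

For $A$ of full column rank, define

$$K(A)=\begin{pmatrix}-I&A\\A^\top&0\end{pmatrix},\qquad J=K(A)^{-1}=\begin{pmatrix}AA^+-I&(A^+)^\top\\A^+&(A^\top A)^{-1}\end{pmatrix}.$$

The indices $i,l$ refer to rows of $A$, and $\bar j$ is the index belonging to column $j$. If $A=QR$ and $(v,z)$ is the last column of $K(A_k)^{-1}$, then

$$r_{kk}=z_k^{-1/2},\qquad q_k=r_{kk}v,\qquad R^{-1}(1{:}k,k)=r_{kk}z. \tag{3.2}$$

Eliminating the rows $L$ from $K(A_k)$ gives the matrix in (1.3).

### 3.1 Some bounds of ECholeskyQR

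#### 3.1.1 Bounding minors and derivatives

**Lemma 3.1.** *Let $A$ be an $\alpha$-perturbation of a fixed matrix $X$ with at most $m$ rows and $n$ columns.*

*(a) Let $\sigma$ be a matching of $k$ of the columns. Except with probability $k2^{-6t}$, the minor of $A$ on these columns and their matched rows has modulus at least $2^{-O(kt)}\prod_j|x_{\sigma(j)j}|$.*

*(b) Let $f$ be a polynomial of degree at most two in each entry. Except with probability $2mn2^{-6t}$, we have $|a_{ij}\,\partial f/\partial a_{ij}|\lesssim|f(A)|$ for all $i,j$.*

*Proof.* (a) Put the matching on the diagonal and fix the other entries. The $j$th leading minor is affine in the $j$th diagonal entry, with the previous leading minor as its slope. Apply (3.1) for $j=1,\dots,k$.

(b) Fix all multipliers except $s=1+\alpha\xi$ at position $(i,j)$. Then $a_{ij}\partial f/\partial a_{ij}=sf'(s)$. If $f$ is not constant in $s$, then $f'/f=\sum_\zeta(s-\zeta)^{-1}$, with at most two complex roots $\zeta$. At most two values of $\xi$ bring $s$ closer than $\alpha2^{-6t-1}$ to a root. ∎

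#### 3.1.2 Bounding $|J||K||J|$

**Lemma 3.2.** *Let $A$ be as in Lemma 3.1, where $X$ has a matching. Except with probability $13m^52^{-6t}$, the matrix $A=QR$ has full column rank, and for every $k$, with $K=K(A_k)$ and $J=K^{-1}$,*

$$|J||K||J|\lesssim|J|, \tag{3.3}$$

$$|q_k|^\top|a_j|\lesssim|r_{kj}|\qquad(j>k). \tag{3.4}$$

*Proof.* Full rank follows from Lemma 3.1(a). Apply Lemma 3.1(b) to the determinants and cofactors of all $K(A_k)$. Apply it also to the polynomials $\det K(A_k)\cdot v^\top a_j$ for $j>k$, with $v$ as in (3.2). These are at most $6m^3$ polynomials. The last ones give $|v_ia_{ij}|\lesssim|v^\top a_j|$, which is (3.4). With $D_{ij}=a_{ij}\partial/\partial a_{ij}$, the others give

$$|D_{ij}J_{ab}|\lesssim|J_{ab}|\quad\text{for all }a,b,i,j. \tag{3.5}$$

We have $D_{ij}J_{ab}=-a_{ij}(J_{ai}J_{\bar jb}+J_{a\bar j}J_{ib})$, and we must bound the two terms separately. From $KJ=JK=I$,

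$$\sum_ra_{lr}J_{\bar rb}=\delta_{lb}+J_{lb},\qquad\sum_lJ_{al}a_{lr}=\delta_{a\bar r}. \tag{3.6}$$

The first identity and the symmetry of $J$ give

$$\sum_jD_{ij}J_{ab}=-2J_{ai}J_{ib}-(\delta_{ia}+\delta_{ib})J_{ab}.$$

Therefore, with (3.5),

$$|J_{ai}J_{ib}|\lesssim|J_{ab}|. \tag{3.7}$$

Now apply $D_{ij}$ to the first identity in (3.6), multiply by $J_{al}$ and sum over the rows $l$. With the second identity, we obtain

$$J_{ai}a_{ij}J_{\bar jb}=\sum_lJ_{al}D_{ij}J_{lb}-\sum_r\delta_{a\bar r}D_{ij}J_{\bar rb}.$$

By (3.5) and (3.7), the right-hand side has modulus $\lesssim|J_{ab}|$. Exchanging $a$ and $b$ bounds $|J_{a\bar j}a_{ij}J_{ib}|$. Together with (3.7), this covers all terms of $(|J||K||J|)_{ab}$. ∎

#### 3.1.3 Bounding the cost of one ill-conditioned solve

A matching will give a scaling whose condition number may still be $2^{O(nt)}$. Elimination with $O(nt)$ bits would cost an extra factor $n$. We avoid it by using the fact that few singular values can be very small.

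**Lemma 3.3.** *Let $B\in\mathbb R^{N\times N}$ with $N\le2n$, $\|B\|\le1$ and $|\det B|\ge2^{-\Lambda}$, where $\Lambda\ge Nt$. Let $\|b\|\le1$. Except with probability $N^22^{-6t}$, we can compute $B^{-1}b$ to within $2^{-\Lambda}$ in $\tilde O(N^2\Lambda)$ bit operations. Only $O(\Lambda)$ fractional bits of each entry are read.*

*Proof.* Draw $V\in\mathbb R^{N\times N}$ with independent entries from $\Gamma$, and divide it by a power of two in $[N,2N)$. Then $\|V\|\le1$. Let $U_k$ hold the first $k$ right singular vectors of $B$.

For each $j\le k$, choose a unit vector $\nu$ orthogonal to all columns of $U_k^\top V_k$ except the $j$th. It is independent of $v_j$, and $U_k\nu$ has an entry of modulus at least $N^{-1/2}$. By (3.1), $|\nu^\top U_k^\top v_j|\gtrsim1$ for all $j,k$, except with the stated probability. Hence $\sigma_k(U_k^\top V_k)\gtrsim1$. The numbers $s_k=\sigma_k(BV_k)$ are nonincreasing and satisfy $s_k\gtrsim\sigma_k(B)$. Therefore,

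$$\sum_k\log(2N/s_k)=O(\Lambda). \tag{3.8}$$

We construct vectors $y_1,\dots,y_N$ with $O(\log 2N)$ fractional bits, where $y_k$ is supported on the first $k$ coordinates. The exact vectors $c_k=BVy_k$ will satisfy

$$|c_j^\top c_k-\delta_{jk}|\le2^{-10}/N. \tag{3.9}$$

Then $\|y_k\|\le2/s_k$. Put $\ell_k=\lceil\log_2(2+\|y_k\|)\rceil$, and store $c_k$ to within $2^{-\ell_k}/(8N)$. Let $Y$ and $C$ hold the vectors constructed so far.

*Products.* A product of $C$ or $C^\top$ with a vector of norm at most 3 can be computed to within $2^{-q}$ in $\tilde O(N^2q)$ bit operations, for every $q\ge1$. For the columns with $\ell_j\ge q$, use the leading bits of the stored $c_j$. For the others, apply the factors $B$, $V$ and $Y$ separately. Since these $y_j$ have norm below $2^q$, fixed-point numbers of $O(q+\log N)$ bits suffice.

*Normal equations.* Given $\|f\|\le1$, we find $x$ with $\|f-C^\top Cx\|\le2^{-q}$ as follows. If $q\le9$, a rounded copy of $f$ suffices by (3.9). Otherwise, put $q'=\lceil q/2\rceil+2$ and solve recursively with accuracy $2^{-q'}$. Compute the residual to within $2^{-q-2}$, multiply it by $2^{q'-1}$ and solve recursively again. The combined solution has residual at most $2^{-q-2}+2^{1-2q'}<2^{-q-1}$, and we round it to $q+O(\log 2N)$ fractional bits. The cost satisfies $T(q)=2T(q')+\tilde O(N^2q)$, so $T(q)=\tilde O(N^2q)$.

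*The next vector.* For $q=16,32,\dots$, find $x$ such that $y=e_k-Yx$ and $d=BVy$ satisfy $\|C^\top d\|\le2^{-q}$. Compute $\|d\|$ to within $2^{-q}$, and stop when the result exceeds $2^{14-q}N$. Dividing $y$ by this result and rounding gives a vector $y_k$ satisfying (3.9).

The $k$th coordinate of $y$ is 1, so $\|d\|\ge s_k$. We therefore stop with $q=O(\log(2N/s_k))$. All $\ell_j$ with $j\le k$ obey the same bound. Thus this step costs $\tilde O(N^2\log(2N/s_k))$, and (3.8) bounds the total.

Finally, $C$ is square and nearly orthogonal. One more solve gives $x$ with $\|b-Cx\|\le2^{-2\Lambda-1}$. Since $\|B^{-1}\|\le2^\Lambda$, the vector $VYx$ has the required accuracy. ∎

#### 3.1.4 Bounding the scaled matrix

Let $X'$ be a $2^{-t}$-perturbation of $X$, and put $X_0=X'_{I_0}$.

**Lemma 3.4.** *Except with probability $7n^22^{-6t}$, we can compute powers of two $c_j\asymp\|e_j^\top X_0^+\|$ for all $j$ in $\tilde O(|I_0|n^2(t+w))$ bit operations.*

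*Proof.* For $i\in I_0$, let $\omega_{ij}$ be the largest power of two not exceeding $|x_{ij}|$, with $\omega_{ij}=0$ if $x_{ij}=0$. The Hungarian method finds a matching $\sigma$ maximizing $\Omega=\prod_j\omega_{\sigma(j)j}$ in $O(|I_0|n^2)$ operations on exponents. Define

$$\gamma_j=\max\frac{\prod_{r<s}\omega_{\sigma(j_r)j_{r+1}}}{\prod_{r\le s}\omega_{\sigma(j_r)j_r}},$$

where the maximum is over all sequences of distinct columns $j=j_0,\dots,j_s$ with $s\ge0$.

Reassigning row $\sigma(j_r)$ to column $j_{r+1}$ shows that $\Omega\gamma_j$ is the weight of a matching of all columns except $j$, using only matched rows. By optimality, $\omega_{ij}\gamma_j\le1$ for every unmatched row $i$. Optimality also shows that a cycle contributes a factor at most 1. Hence repeated columns do not increase the maximum, and

$$\omega_{\sigma(j)j}\gamma_j\ge\max(1,\omega_{\sigma(j)r}\gamma_r)\quad\text{for all }r.$$

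The Floyd–Warshall algorithm computes all $\gamma_j$ in $O(n^3)$ operations.

Scale $K(X_0)$ symmetrically by $(\omega_{\sigma(j)j}\gamma_j)^{-1}$ at row $\sigma(j)$, by 1 at unmatched rows and by $\gamma_j$ at $\bar j$. All entries now have modulus at most 4. Eliminating the unmatched rows leaves a matrix $B$ of order $2n$ with

$$\|B\|\lesssim1,\qquad|\det B|=\det(X_0^\top X_0)/\Omega^2 .$$

In particular, $|\det B|\le2^{O(nt)}$. Apply Lemma 3.1(a) to $\sigma$ and to the $n$ matchings of weights $\Omega\gamma_j$. The Cauchy–Binet formula and Cramer's rule give

$$|\det B|\ge2^{-O(nt)},\qquad\|e_j^\top X_0^+\|^2=((X_0^\top X_0)^{-1})_{jj}\ge2^{-O(nt)}\gamma_j^2 .$$

Draw $g$ with independent entries from $\Gamma$. By (3.1), $z=X_0^+g$ satisfies $|z_j|\asymp\|e_j^\top X_0^+\|$ for all $j$, except with probability $n2^{-6t}$. The vector $z$ is the lower part of $K(X_0)^{-1}(g,0)$. Thus the numbers $z_j/\gamma_j$ are unknowns of a system with matrix $B$ and a right-hand side of norm $\lesssim1$. Absolute accuracy $2^{-O(nt)}$ determines them within a factor 2. After a scalar normalization, Lemma 3.3 applies with $\Lambda=O(nt)$.

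It remains to form this system. Each entry is a sum of at most $|I_0|$ products of $O(t)$-bit floating-point numbers. Add the positive and negative products in two separate fixed-point accumulators of $O(nt)$ bits. An addition creates $O(t)$ one-bits, and each further carry removes one. Its amortized cost is therefore $\tilde O(t+w)$. ∎

Put $\nu_i=\max(1,\max_j|x'_{ij}|c_j)$. Call row $i$ *heavy* if $\nu_i\ge2^{C_0t}$, where $C_0$ is a sufficiently large integer. For a heavy row, let $\rho_i$ be the largest power of $2^t$ not exceeding $\nu_i$. For other rows, let $\rho_i=1$. Let $P$ be the set of heavy rows, let $h=|P|$, and define

$$W=\operatorname{diag}(\rho)^{-1}X'\operatorname{diag}(c).$$

**Lemma 3.5.** *Suppose that (3.3) holds for $K(X_0)$ and that the $c_j$ are as in Lemma 3.4. Then $P\subset I_0$, $h\le n$ and*

$$\|W\|\lesssim1,\qquad\sigma_n(W_{I_0})\gtrsim1,\qquad\sigma_h(W_P)\gtrsim1, \tag{3.10}$$

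*where the last bound is void if $h=0$. Every heavy row has leverage above $1/2$ in $X_0$.*

*Proof.* The first bound holds because $\nu_i\lesssim\rho_i$. Let $J=K(X_0)^{-1}$, and let $\lambda_a$ be the norm of $(J_{al})_{l\in I_0}$. Then $\lambda_{\bar j}\asymp c_j$. Since $I-X_0X_0^+$ is an orthogonal projector, $\lambda_i=|J_{ii}|^{1/2}$ and $|J_{il}|\le\lambda_i\lambda_l$.

By (3.3), $|J_{ai}||x'_{ij}||J_{\bar jl}|\lesssim|J_{al}|$. Taking norms over $l$ and using $|J_{ai}|\le\lambda_a$ gives $|J_{ai}|\nu_i\lesssim\lambda_a$. With $a=\bar j$ and $a=i$, we get

$$|J_{\bar ji}|\nu_i\lesssim c_j,\qquad\lambda_i\nu_i\lesssim1\qquad(i\in I_0). \tag{3.11}$$

These constants do not depend on $C_0$.

Suppose that there are rows outside $I_0$. Leverages sum to $n$, so among the $n+1$ rows selected for column $j$, one has $\lambda_i^2\ge1/(n+1)$. For this row, $|x'_{ij}|c_j\lesssim1$ by (3.11). Every entry of column $j$ outside $I_0$ has modulus at most $2|x'_{ij}|$. Hence $P\subset I_0$ for large $C_0$.

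By (3.11), $Z=\operatorname{diag}(c)^{-1}X_0^+\operatorname{diag}(\rho_{I_0})$ has norm $\lesssim1$. Since $ZW_{I_0}=I$, the second bound follows. The $(i,l)$ entry of $W_PZ(:,P)-I$ has modulus

$$|J_{il}|\rho_l/\rho_i\lesssim\rho_i^{-2}.$$

For large $C_0$, this entry is at most $1/(4m)$. Therefore $W_P$ has a right inverse of norm $\lesssim1$. This gives the third bound and $h\le n$. The case $l=i$ gives the statement on leverages. ∎

#### 3.1.5 Bounding the leading submatrices

**Lemma 3.6.** *Let $B_0,\dots,B_T$ have order $N$, with $N,T=O(n)$ and $\|B_s\|,\|B_s^{-1}\|\lesssim1$. Suppose that we are given $U_s,V_s$ with $r_s=O(N)$ columns and norms $\lesssim1$, such that $\|B_s-B_{s-1}-U_sV_s^\top\|\lesssim\mathbf u$. Then the inverses can be computed successively, each with error $\lesssim\mathbf u$, in $O(N^3+N^2\sum_sr_s)$ flops.*

*Proof.* Write the current approximation as $M=(B_{s-1}+E)^{-1}$. Applied exactly, the Woodbury formula gives $M'=(B_{s-1}+E+U_sV_s^\top)^{-1}$. While $E$ is small, $\|M\|,\|M'\|\lesssim1$. The matrix $I+V_s^\top MU_s$ in this formula has the inverse $I-V_s^\top M'U_s$, so both have norm $\lesssim1$.

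The formula is thus evaluated with error $\lesssim\mathbf u$. The result equals $(B_s+E')^{-1}$ with $\|E'-E\|\lesssim\mathbf u$. The errors accumulate additively, so $\|E\|\lesssim\mathbf u$ throughout. ∎

**Lemma 3.7.** *Let $B\in\mathbb R^{h\times n}$ with $h\le n$, $\|B\|\lesssim1$ and $\sigma_h(B)\gtrsim1$. In $O(n^3)$ flops, we can permute its columns so that every leading $k\times k$ submatrix, $k\le h$, has smallest singular value at least $\sigma_h(B)/f(n)$, where $f(n)=(2n)^{O(\log 2n)}$.*

*Proof.* HouseholderQR gives $B=(T\ \ 0)U$, with $T$ lower-triangular and $U$ orthogonal of order $n$. Each leading block of $T$ has smallest singular value at least $\sigma_h(B)$. It therefore suffices to order the columns of $U$. The case $n=1$ is trivial.

Let $s=\lfloor n/2\rfloor$, and let $u_1,\dots,u_n$ be the columns of the first $s$ rows of $U$. Starting from $S=\{1,\dots,n\}$, remove indices until $|S|=s$. At each step, put

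$$F=\sum_{j\in S}u_ju_j^\top,\qquad\phi=\operatorname{tr}F^{-1},\qquad\theta=\frac{(1+1/n)\phi}{|S|-s},\qquad g_j=\theta(1-u_j^\top F^{-1}u_j)-\|F^{-1}u_j\|^2 .$$

Since $\sum_{j\in S}g_j=\phi/n\ge1/n$, absolute accuracy $1/(4n^2)$ suffices to find $j\in S$ with $g_j>0$. By the Sherman–Morrison formula, removing $j$ keeps $F$ nonsingular and increases $\phi$ by less than $\theta$. Initially $\phi=s$. Hence, throughout,

$$\phi\le(1+1/n)^ns(n-s+1)\le4n^2 .$$

The quantities $F^{-1}$ and $F^{-1}u_j$ occur in the inverse of $\begin{pmatrix}F&-(u_1\cdots u_n)\\0&I\end{pmatrix}$. This matrix changes by rank one per step, so Lemma 3.6 supplies them in $O(n^3)$ flops.

Move the columns $S$ to the front. The leading $s\times s$ block satisfies $\|U_{11}^{-1}\|\le2n$. Its Schur complement $\Sigma$ satisfies $\|\Sigma\|\le2n+1$ and $\|\Sigma^{-1}\|\le1$, because $\Sigma^{-1}$ is a block of $U^{-1}$. Order the columns of $U_{11}$ and $\Sigma$ recursively.

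For $k\le s$, the inverse of the leading block has norm at most $2nf(s)$. For $k>s$, the block inversion formula bounds it by $2n+(2n+1)^2f(n-s)$.

Each call commits errors $\lesssim\mathbf u$ relative to its own input. These are far below the singular values in question, so they cost at most a constant factor per level. Thus $f(n)\le Cn^2f(\lceil n/2\rceil)$. The cost of the recursion is $O(n^3)$. ∎

#### 3.1.6 Bounding the inverse of an augmented matrix

**Lemma 3.8.** *Let $D=\operatorname{diag}(d_i)$ with $0<d_i\le1$, and with $d_i=1$ outside a set $P$. Let $\|W\|\lesssim1$. Suppose that $W$ has full column rank and $W_P$ has full row rank, both with smallest singular value $\gtrsim1$. Then the inverse of $\begin{pmatrix}-D^2&W\\W^\top&0\end{pmatrix}$ has norm $\lesssim1$.*

*Proof.* Let $-D^2v+Wz=f$ and $W^\top v=g$. Put $\beta=\|f\|+\|g\|$ and $s=\|Dv\|$. The first equation gives $\|z\|\lesssim\beta+s$. The part of $v$ outside $P$ has norm at most $s$, so the second gives $\|v\|\lesssim\beta+s$. Finally, $s^2=g^\top z-f^\top v\lesssim\beta(\beta+s)$, and hence $s\lesssim\beta$. ∎

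#### 3.1.7 Bounding the error of thresholded refinement

Ordinary refinement gains a fixed number of digits in norm per step, at quadratic cost. It may need many steps to reach the small entries of a solution. Algorithm 2 works only on the entries near the current level and discards residuals that are already harmless.

**Algorithm 2:** $x=\mathrm{Refine}(B,M,b,\delta)$

Set $x=y=0$, $r=b$ and $s=|b|$. While $r\ne0$, perform the following sweep.

1. Put $\tau=\|r\|_\infty$, $S=\{i:|r_i|\ge\delta^2\tau\}$ and $d=M(:,S)r_S$.
2. Put $T=\{j:|d_j|\ge\delta\max(\tau,y_j)\}$.
3. Update $x_T\leftarrow x_T+d_T$ and $y_T\leftarrow y_T+|d_T|$.
4. Update $r\leftarrow r-B(:,T)d_T$ and $s\leftarrow s+|B(:,T)||d_T|$.
5. Set $r_i=0$ whenever $|r_i|\le4\delta s_i$.

**Lemma 3.9.** *Let $B\in\mathbb R^{N\times N}$, $x^*=B^{-1}b$ and $\kappa\ge N$. Suppose that*

$$\|B\|_\infty,\|B^{-1}\|_\infty\le\kappa,\qquad|B^{-1}||B||x^*|\le\kappa|x^*| .$$

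*Let $\delta\le(100\kappa)^{-4}$ be a power of two, let $\|M-B^{-1}\|_\infty\le\delta^2$ and let $\mathbf u\le\delta^4$. Then Algorithm 2 stops after $O(N^2)$ flops, and $|\hat x-x^*|\le\sqrt\delta\,|x^*|$.*

*Proof.* Consider the first $4N+1$ sweeps. During these, all sums of nonnegative terms are correct within a factor $1.01$. Thus $s$ is within a factor 2 of $|b|+|B|y$, and $|r|\le2s$.

*Decrease of $\tau$.* Let $e=B^{-1}r$ at the start of a sweep. Then

$$\|d-e\|_\infty\le2\kappa\delta^2\tau,\qquad\|d\|_\infty\le2\kappa\tau. \tag{3.12}$$

For $j\notin T$, we have $|d_j|\le\delta\tau+\delta y_j$. The rounding error in the update of $r$ is at most $\delta^2\tau$. Therefore, after step 4,

$$|r_i|\le2\kappa\delta\tau+2\delta s_i .$$

An entry that survives step 5 is thus at most $4\kappa\delta\tau\le\delta^{3/4}\tau$.

*Cost.* Suppose that $j\in T$ at level $\tau_0$. Afterwards $y_j\ge\delta\tau_0$, so a return to $T$ requires $2\kappa\tau\ge\delta^2\tau_0$. Hence $j$ belongs to $T$ in at most three sweeps.

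Suppose that $i\in S$ at level $\tau_0$. Then $s_i\ge\delta^2\tau_0/2$, so a later nonzero $r_i$ requires $\tau>2\delta^3\tau_0$. Hence $i$ belongs to $S$ in at most four sweeps. Since $S$ is never empty, there are at most $4N$ sweeps. Each costs $O(N(|S|+|T|))$, and the total is $O(N^2)$.

*Accuracy.* Let $x$ denote the exact sum of the applied corrections. We prove by induction that $|x-x^*|\le|x^*|$ and that every applied correction satisfies $|d_j|\le2|x_j^*|$.

The induction hypothesis gives $y\le7|x^*|$. Since $|b|\le|B||x^*|$, it also gives $s\le16|B||x^*|$. In each sweep, rounding and step 5 change $b-Bx-r$ by at most $5\delta s$. Therefore,

$$|x^*-x-e|\le20N\delta|B^{-1}|s\le320\kappa^2\delta|x^*|\le\tfrac12\sqrt\delta\,|x^*| . \tag{3.13}$$

Thus $|e|\le1.01|x^*|$. For $j\in T$, (3.12) gives $|d_j-e_j|\le2\kappa\delta|d_j|\le|d_j|/100$. It follows that $|d_j|\le2|x_j^*|$ and, with (3.13), that $|x_j+d_j-x_j^*|\le|x_j^*|$. This completes the induction.

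At termination $e=0$. The result follows from (3.13) and $|\hat x-x|\le3\mathbf uy$. ∎

### 3.2 Rounding error analysis of ECholeskyQR

**Theorem 3.10 (Entrywise stability).** *Let $X\in\mathbb R^{m\times n}$ have rank $n$ and floating-point entries with $w$-bit exponents. With probability at least $1-p$, ECholeskyQR returns $\Pi,\hat Q,\hat R,\hat Y$ such that (1.2) holds for a matrix $\tilde X$ of rank $n$. Apart from the computation in Lemma 3.4, it takes $O(mn^2)$ flops with $O(t)$-bit significands. Its total cost is $\tilde O(mn^2(t+w))$ bit operations.*

*Proof.* We first bound the scaled systems and the effect of forming $G$. We then bound the errors in the factors and the cost.

#### 3.2.1 Bounding the scaled systems

Apply Lemma 3.2 to $X_0$, and then Lemmas 3.4 and 3.5. Number the rows so that $\rho_1\ge\dots\ge\rho_m$. Then $P=\{1,\dots,h\}$. Lemma 3.7, applied to $W_P$, gives $\Pi$. If $h=0$, take $\Pi=I$.

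Let $\tilde X$ be an independent $\alpha$-perturbation of $X'$, with $\alpha=2^{-O(t)}\le2^{-t}$ sufficiently small. The initial rounding and the two perturbations change each entry by a relative amount at most $(1+2^{-t})^3-1\le\epsilon$.

Put $A=\tilde X\Pi$, permute $c$ accordingly, and redefine $W=\operatorname{diag}(\rho)^{-1}A\operatorname{diag}(c)$. By the choice of $\alpha$, (3.10) still holds, and

$$\sigma_k(W(1{:}k,1{:}k))\gtrsim1\qquad(k\le h). \tag{3.14}$$

The second perturbation is independent of $X'$ and $\Pi$. Hence Lemma 3.2 applies to $A$.

Scale $K(A_k)$ symmetrically by $d_i=\min(1,\rho_k/\rho_i)$ at row $i$ and by $c_j/\rho_k$ at $\bar j$. The result is

$$\begin{pmatrix}-D^2&FW_k\\W_k^\top F&0\end{pmatrix},\qquad F=\operatorname{diag}(f_i),\quad f_i=\min(1,\rho_i/\rho_k). \tag{3.15}$$

If $k\le h$, then $f_i=1$ for $i\le k$ and $d_i=1$ for $i>k$. By (3.14), Lemma 3.8 applies with the set $\{1,\dots,k\}$. If $k>h$, then $F=I$, and it applies with the set $P$, by (3.10) and (3.14). In both cases, the matrix (3.15) and its inverse have norm $\lesssim1$.

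#### 3.2.2 Bounding the leverages of the rows $L$

Apply Lemma 3.8 to $W_{I_0}$ with $D=\operatorname{diag}(\rho_{I_0})^{-1}$. Eliminate the rows $I_0\setminus P$ and invert the remaining matrix, which has order at most $2n$. The trailing block of the inverse is $(C^\top C)^{-1}$, where $C=A_{I_0}\operatorname{diag}(c)$. The rows of $C$ outside $P$ have norm $\lesssim1$. We thus obtain their leverages in $A_{I_0}$ to within $1/12$ in $O(|I_0|n^2)$ flops.

Let $H$ consist of $P$ and the rows of $I_0\setminus P$ with computed leverage above $1/3$. Leverages sum to $n$, so $|H|\le5n$. Let $L$ be the set of all other rows.

Adding rows or deleting columns does not increase a leverage. Thus a row of $I_0\setminus H$ has leverage at most $1/2$ in every $A_k$. A row outside $I_0$ has leverage at most $\lambda/(1+\lambda)$, where $\lambda=\|W\|^2/\sigma_n(W_{I_0})^2\lesssim1$. Consequently, for $J=K(A_k)^{-1}$, we have $|J_{ii}|\gtrsim1$ for all $i\in L$. The $(a,i)$ entry of (3.3) now gives

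$$\sum_{j\le k}|J_{a\bar j}||a_{ij}|\lesssim|J_{ai}|\qquad\text{for all }a\text{ and all }i\in L. \tag{3.16}$$

#### 3.2.3 Bounding the effect of the Gram matrix

Let $B_k$ be obtained from (3.15) by eliminating the rows $L$. It is a diagonal scaling of the matrix in (1.3). Its inverse is a principal submatrix of the inverse of (3.15), so $\|B_k^{-1}\|\lesssim1$. Let $E_k$ be the same scaling of

$$\begin{pmatrix}I&|A_{H,k}|\\|A_{H,k}|^\top&|A_{L,k}|^\top|A_{L,k}|\end{pmatrix}.$$

Then $|B_k|\le E_k$ and $\|E_k\|\lesssim1$. By (3.16) and (3.7), for $i\in L$,

$$\sum_{j,r\le k}|J_{a\bar j}||a_{ij}||a_{ir}||J_{\bar rb}|\lesssim|J_{ai}||J_{ib}|\lesssim|J_{ab}| .$$

Such inequalities are invariant under diagonal scaling. Together with (3.3), they give

$$|B_k^{-1}|E_k|B_k^{-1}|\lesssim|B_k^{-1}| . \tag{3.17}$$

Let $\hat B_k$ be formed with the computed $G$. Then $|\hat B_k-B_k|\le2m\mathbf uE_k$. Applying (3.17) to each term of the Neumann series yields

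$$|\hat B_k^{-1}-B_k^{-1}|\lesssim\mathbf u|B_k^{-1}| . \tag{3.18}$$

Hence $|\hat B_k^{-1}||\hat B_k||\hat B_k^{-1}|\lesssim|\hat B_k^{-1}|$. The scaled right-hand side of (1.3) is a multiple of a coordinate vector. Therefore Lemma 3.9 applies to $\hat B_k$ with $\kappa\lesssim1$, once we have an approximate inverse. Fix a sufficiently small $\delta=2^{-O(t)}$.

#### 3.2.4 Bounding the total rank of the updates

In $\hat B_k$, the index $k$ enters only through the number of columns, the pairs $(d_i,f_i)$ for $i\in H$, and the factor $\rho_k^{-2}$ of the Gram block. Replace each of $d_i$, $f_i$ and $\rho_k^{-1}$ by zero when it is below $\eta$. For a sufficiently small $\eta=2^{-O(t)}$, this changes the inverse by at most $\delta^2/2$ in the $\infty$-norm. Extend the resulting matrix by an identity block of order $n-k$.

The pair $(d_i,f_i)$ depends only on $\rho_i/\rho_k$. This ratio is a power of $2^t$ and is monotone in $k$. After truncation, the pair is constant on each side of the interval $[\eta,\eta^{-1}]$. Hence it changes only $O(1)$ times as $k$ runs from 1 to $n$. The same holds for the truncated $\rho_k^{-1}$.

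A new column, or a change of one pair, alters one row and one column of the matrix. A change of the Gram factor has rank at most $n$. Thus the total rank of all updates is $O(n)$. Lemma 3.6 supplies matrices $M_k$ with $\|M_k-\hat B_k^{-1}\|_\infty\le\delta^2$ for all $k$ in $O(n^3)$ flops.

#### 3.2.5 Bounding $|\hat Q-Q|$, $|\hat R-R|$ and $|\hat Y-R^{-1}|$

By Lemma 3.9 and (3.18), every entry of the solution of (1.3) is computed with relative error $O(\sqrt\delta)$. By (3.2), the same holds for $r_{kk}$, for $Q_H$ and for $Y=R^{-1}$.

For $i\in L$, take $a=\bar k$ in (3.16) and multiply by $r_{kk}$. This gives $|A_L||R^{-1}|\lesssim|Q_L|$. Therefore,

$$|fl(A_L\hat Y)-Q_L|\lesssim\sqrt\delta\,|Q_L| .$$

For $k<j$, (3.4) then gives

$$|\hat r_{kj}-r_{kj}|\lesssim\sqrt\delta\,|q_k|^\top|a_j|\lesssim\sqrt\delta\,|r_{kj}| .$$

The implied constants do not depend on $\delta$. Our choice of $\delta$ thus makes all relative errors at most $\epsilon$, and (1.2) is proved.

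#### 3.2.6 Bounding the cost and the failure probability

Steps 1, 2, 4, 5 and 7 of Algorithm 1 take $O(mn^2)$ flops. The column ordering and step 6 take $O(n^3)$ flops. Lemma 3.4 accounts for the rest.

In the steps that need only normwise accuracy, flush numbers below $\mathbf u$ to zero. The exponents of the scalings have modulus $O(n(2^w+t))$, and each call of Algorithm 2 has $O(n)$ sweeps. All exponents therefore fit in $O(t+w)$ bits, and a flop costs $\tilde O(t+w)$ bit operations.

We used Lemma 3.2 twice and Lemma 3.4 once. The failure probability is at most $33m^52^{-6t}\le p/m$. A run that exceeds the stated cost is aborted. ∎

## 4 Comparison of the theoretical results

### 4.1 Comparison of applicability

Table 1 compares the sufficient conditions, with factors depending on the dimensions omitted. Here $\hat M$ and $\hat N$ are the computed LU factors. The arithmetic differs between the rows: ECholeskyQR needs $O(t)$ bits to reach accuracy $\epsilon$, together with the solve in Lemma 3.4. Its precision does not depend on the entries of $X$. In contrast, (1.1) shows that the other guarantees imply no correct digits at any precision chosen independently of $X$.

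**Table 1.** Comparison of the guarantees.

| Algorithm | Sufficient condition | Measure of the backward error |
|---|---|---|
| CholeskyQR2 [3] | $\kappa_2(X)\ll\mathbf u^{-1/2}$ | normwise |
| Shifted CholeskyQR3 [4] | $\kappa_2(X)\ll\mathbf u^{-1}$ | normwise |
| RCLUPP, RCLUPPr [1, 2] | $\kappa_2(\hat M)\kappa_2(\hat N)\ll\mathbf u^{-1}$ | normwise |
| HouseholderQR [8] | none | columnwise |
| HouseholderQR with pivoting and sorting [9] | small growth factor | rowwise and columnwise |
| ECholeskyQR | none | entrywise |

### 4.2 Comparison of accuracy

The usual measures follow from (1.2). If $\epsilon\sqrt n\le1/4$, then $\|\hat Q-Q\|_F\le\epsilon\sqrt n$ and $\|\hat R-R\|_F\le\epsilon\|\tilde X\|_F$ give

$$\|\hat Q^\top\hat Q-I\|_F\le3\epsilon\sqrt n,\qquad\|\hat Q\hat R-X\Pi\|_F\le4\epsilon\sqrt n\,\|X\|_F .$$

There is also a forward bound. Suppose that an entry of a factor of $X\Pi$ changes by a relative amount at most $\chi$ under all perturbations $|\Delta X|\le\epsilon|X|$. Then it is computed with relative error at most $\chi+\epsilon+\chi\epsilon$.

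The perturbation in (1.2) is not easily removed. For square $X$, taking $\tilde X=X$ would give $|\det X|$ to high relative accuracy. Doing this in polynomial time for general floating-point matrices is left open in [10].

### 4.3 An extension without column pivoting

When the order of the columns is prescribed, we compute a separate scaling for each $k$.

**Theorem 4.1.** *With probability at least $1-p$, (1.2) can be achieved with $\Pi=I$. The cost is $O(mn^2)$ flops with $O(t)$-bit significands, plus $\tilde O(\min(m,n^2)n^3(t+w))$ bit operations.*

*Proof.* Take $A=\tilde X=X'$. The order is fixed in advance, so Lemma 3.2 applies to both $A$ and $A_{I_0}$. Apply Lemmas 3.4 and 3.5 to each $A_k$, keeping the same $I_0$. By Lemma 3.8, the resulting scaling of $K(A_k)$ and its inverse have norm $\lesssim1$.

Choose $H$ as in Section 3.2.2, using the scaling for $k=n$. A row that is heavy for $A_k$ has leverage above $1/2$ in $A_{I_0,k}$, and hence in $A_{I_0}$. It therefore belongs to $H$, so the rows $L$ are unscaled for every $k$.

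Sections 3.2.3 and 3.2.5 now apply unchanged, with each $M_k$ computed by direct inversion. The $n$ applications of Lemma 3.4 dominate the extra cost, and $|I_0|\le\min(m,n(n+1))$. The failure probability is at most $n$ times the bound in Section 3.2.6. ∎

In particular, this variant returns the third column of $Q$ in (1.1) to accuracy $O(\epsilon)$ for every $\beta>0$.

## 5 Conclusions and discussions

We have shown that column-pivoted QR decomposition can be made entrywise stable for every full-rank floating-point matrix, at nearly the bit cost of classical HouseholderQR. The algorithm keeps the structure of CholeskyQR. After selection and perturbation, all but at most $n(n+1)$ rows enter only through three ordinary matrix products. The only global reductions are the selection of $I_0$, the Gram matrix and the product that gives $R$.

The results are theoretical. We have not optimized the constants in the precision, and we report no numerical experiments. Three questions remain: whether the near-cubic cost can be reached for square matrices without pivoting, whether the fixed-point solve can be avoided, and whether the perturbations can be chosen deterministically.
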